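# An Adaptive Swarm Approach to Compute All Exact Nash Equilibria in Normal-Form Games with Random Strategy Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing an exact Nash equilibrium (NE) is difficult when there are many players, because the equilibrium conditions have high degree. This paper considers an arbitrary $N$-player game with $m$ strategies per player and payoffs in $[0,1]$. Each pure strategy is charged an independent uniform cost in $[0,\sigma]$, where $\sigma=m^{-k}$ and $k\ge2$. An Adaptive Swarm Approach (ASA) is designed that lists *all* exact NEs of the perturbed game, each to $p$ certified bits, and reports failure with probability at most $2^{-p}$. Its expected time is $\min\{N,k\}^{O(Nm)}$ times a polynomial in the bit lengths. For fixed $m$ and $\sigma$, this is polynomial in the size $L$ of the payoff table. The bound is unconditionally optimal up to the constant in the exponent. As a consequence, for fixed $m$, an $\epsilon$-NE of any unperturbed game is found in expected time $L^{O(\log\log(1/\epsilon))}$. If End-of-Line needs randomized time exponential in its number of gates, this exponent is also optimal for small constant $\epsilon$.

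## I. Introduction

Every finite game has an NE in mixed strategies [2], and computing one is a basic task in economics, control and computer science. With two players, the equilibrium conditions on fixed supports are linear. With three or more players they are polynomial, equilibria can be irrational, and exact computation is FIXP-complete [3]. See [4] for a survey.

A game with $N$ players and $m$ strategies each has $L=Nm^N$ payoff entries. For fixed $m$, real algebraic geometry computes an exact NE in time $L^{O(\log\log L)}$ [5]. For listing all equilibria, nothing better is possible in the worst case, since two-strategy games can have about $N!/e$ isolated equilibria [6]. Even for an $\epsilon$-NE with constant $\epsilon$, sampling methods [7], [8] give only $L^{O(\log\log\log L)}$. Polynomial time is reached in [9] by allowing a small fraction of the players to have arbitrary regret. On the other side, the $2^{\Omega(N)}$ query lower bound of [10] is only polynomial in $L$.

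Recently, Chen [1] proposed to compute an exact NE globally by letting a randomized swarm minimize the sum of squared regrets. That work gives no bound on the swarm size or the running time. This leads to the following question: *Can a swarm guided by squared residuals locate the exact NEs of a many-player game efficiently, and how large must it be?*

This paper answers the question in a smoothed setting [11]. The game is arbitrary, but each pure strategy carries an independent uniform cost in $[0,m^{-k}]$, with $k\ge2$. Put $\kappa=\min\{N,k\}$. The contributions are as follows.

1. The ASA lists all exact NEs of the perturbed game to $p$ bits, except with probability $2^{-p}$. Its expected time is $\kappa^{O(Nm)}$ times a polynomial in the bit lengths (Theorem III.3). In contrast to [5], this is polynomial in $L$ for fixed $m$ and $k$. In contrast to [8], [9], it also gives a Las Vegas polynomial-time approximation scheme for unperturbed games with fixed $m$, in which every player has small regret.
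2. Some games keep $\kappa^{\Omega(Nm)}$ equilibria for all such costs, so the bound is optimal (Theorem IV.1). For $\kappa$ above an absolute constant, End-of-Line with $\Theta(Nm\log\kappa)$ gates reduces to finding a single equilibrium. Under an exponential hypothesis, this gives a matching bound for that task when $m$ is fixed and $k$ is a large constant or equals $N$ (Theorem IV.2).

Several ideas are borrowed. Strategy sampling comes from [7], [8], and strategy-wise payoff perturbations are used in [12]. Replacing a smooth map by Taylor polynomials in order to apply algebraic bounds follows Yomdin [13]. Grid refinement with Newton certification appears in [14]. The reductions use the matching-pennies device of [15], [16] and a planar embedding in the spirit of [17]. They also adapt simultaneous inversion [18] and the digit recovery of phase estimation [19].

## II. Preliminary and Problem Statement

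### A. Notations

$\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. $F'$ is the Jacobian of $F$, and $T_c^dF$ is its Taylor polynomial of degree $d$ at $c$. Squares and square roots of vectors are taken coordinatewise. $[t]$ is the point of $[0,1]$ nearest to $t$. The letter $C$ denotes absolute constants that may change between occurrences. $\mathbb B$ is the unit ball. Comparison with a Gaussian integral gives, in every dimension $j\le n$,
$$\operatorname{vol}_j(\sqrt n\,\mathbb B)\le e^{n/2}(2\pi)^{j/2}\le5^n.\tag{1}$$

### B. Normal-Form Game with Random Strategy Costs

Let $\Gamma$ have $N\ge2$ players with $m\ge2$ strategies each, and $\tau$-bit payoffs $u^i(s)\in[0,1]$. Fix an integer $k\ge2$ and put
$$M=Nm,\qquad\sigma=m^{-k},\qquad\kappa=\min\{N,k\}.$$

**Definition II.1.** A mixed profile is an $\epsilon$-NE if no player gains more than $\epsilon$ by deviating. An NE is a $0$-NE.

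For $\eta\in[0,\sigma]^M$, the game $\Gamma_\eta$ has payoffs $u^i(s)-\eta^i_{s^i}$. Every NE of $\Gamma_\eta$ is a $\sigma$-NE of $\Gamma$. In Section III, the costs $\eta^i_j$ are independent and uniform, and the algorithm reads finitely many of their binary digits. Time is counted in bit operations.

### C. Polynomial System Transformation

A *pattern* consists of a support $A_i$ and a pivot $a_i\in A_i$ for each player. There are at most $3^M$ patterns. Fix one, and describe a profile on these supports by the vector $x\in\mathbb R^n$ of its non-pivot probabilities, where $n\le M$. Let $\Omega_\lambda$ be the set of $x\ge0$ for which every pivot has probability at least $\lambda/m$. For each coordinate $\alpha=(i,j)$, define
$$F_\alpha(x)=u^i(j,x^{-i})-u^i(a_i,x^{-i}),\qquad y_\alpha=\eta^i_j-\eta^i_{a_i}.$$
With its own supports, and most likely strategies as pivots, every NE of $\Gamma_\eta$ solves
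$$F(x)=y,\qquad x\in\Omega_1.\tag{2}$$
The vector $y$ lies in $[-\sigma,\sigma]^n$. Conditioning on the pivot costs shows that its density is at most $\sigma^{-n}$.

Besides Bézout's inequality, two algebraic facts are needed.

**Lemma II.1.** (a) [20] Whether an integer polynomial of degree $d\ge2$ in $n$ variables has a real zero is decidable in time $d^{O(n)}$ times a polynomial in the coefficient length.

(b) [21] Let an $n$-dimensional real variety in $\mathbb R^l$ be defined by polynomials of degree at most $d$. On it, any $s$ polynomials of degree at most $d$ realize at most $\sum_{j=0}^n\binom sj4^jd(2d-1)^{l-1}$ sign conditions.

The map $F$ can have degree $N-1$. Nevertheless, its Taylor polynomial at a *random* center has a per-equation error that does not depend on $N$. Put $W_x=\operatorname{diag}(\sqrt x)$. Let $\Sigma^i=\operatorname{diag}(x^i)-x^ix^{i\top}$ be the covariance, in the coordinates above, of a pure strategy drawn from $x^i$. For $x\in\Omega_{1/4}$, the Cauchy–Schwarz inequality gives
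$$\operatorname{diag}(x^i)\preceq4m\,\Sigma^i.\tag{3}$$

**Lemma II.2.** Let $x\in\Omega_{1/4}$ and $0<\nu\le1$. Let $c$ be a random point with mean $x$, whose blocks $c^i$ are independent and satisfy $\operatorname{Cov}(c^i)\preceq(\nu/8)\Sigma^i$. Then $R=F-T_c^dF$ satisfies
$$\mathbb E\|R(x)\|^2\le n\nu^{d+1}\quad(d\ge0),\qquad \mathbb E\|R'(x)W_x\|_F^2\le4mn\nu^d\quad(d\ge1).$$

*Proof.* Let $g$ be a component of $F$. Write $g(x+z)=\sum_Sg_S(z)$, where $S$ ranges over sets of players and $g_S$ is multilinear in the blocks $z^i$, $i\in S$. These terms are orthogonal whenever the blocks of $z$ are independent and centered. Put $w_S=\mathbb E\,g_S(s-x)^2$ for a pure profile $s$ drawn from $x$. Since $|g(s)|\le1$, we have $\sum_Sw_S\le1$. Tensoring the covariance inequalities gives $\mathbb E\,g_S(c-x)^2\le(\nu/8)^{|S|}w_S$.

Now $g(c+t(x-c))=\sum_S(1-t)^{|S|}g_S(c-x)$. Truncating at degree $d$ in $t$ and setting $t=1$ yields
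$$T_c^dg(x)-g(x)=(-1)^d\sum_{|S|>d}\binom{|S|-1}{d}g_S(c-x).$$
The second moment is at most $\sum_{|S|>d}(\nu/2)^{|S|}w_S\le\nu^{d+1}$.

For the derivatives, use $\partial_\alpha T_c^dg=T_c^{d-1}\partial_\alpha g$ and apply the same formula to $\partial_\alpha g$. For $i\notin S$, (3) gives
$$\sum_{\alpha\text{ in block }i}x_\alpha\,\mathbb E\big(\partial_\alpha g_{S\cup\{i\}}(s-x)\big)^2\le4m\,w_{S\cup\{i\}}.$$
Hence each row of $R'(x)W_x$ has second moment at most $4m\sum_{|S|>d}|S|(\nu/2)^{|S|-1}w_S\le4m\nu^d$. Summing over the components completes the proof. ∎

**Remark II.1.** By (3), the lemma applies with $\nu=64m\delta^2\le1$ when the coordinates of $c$ are independent and have variances at most $2\delta^2x_\alpha$.

## III. Main Results

### A. Design of Adaptive Swarm Approach

Let $\beta=2^8m$, and let $\delta_0$ be the largest power of two not exceeding $\sigma/\beta$. Thus $\delta_0\ge m^{-k-10}$. Put $d=\min\{N,4k+24\}\le16\kappa$.

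Let $\mathcal P$ consist of the maps $T_c^dF$, where $c$ ranges over the profiles on the given supports whose probabilities are multiples of $1/(8m)$. Then $|\mathcal P|\le2^{9M}$. For every $x\in\Omega_{1/4}$, some $P\in\mathcal P$ satisfies
$$\|(F-P)(x)\|^2+\|(F-P)'(x)W_x\|_F^2\le n\sigma^2\delta_0^2.\tag{4}$$
This is trivial if $d=N$. Otherwise, let $c^i$ be the mean of $8m$ independent samples from $x^i$. Lemma II.2 with $\nu=1/m$ bounds the expectation of the left side by $nm^{4-d}\le n\sigma^2\delta_0^2$.

Given $p$, set $\rho=2^{-2p-\lceil C_0M\log_2(M/\sigma)\rceil}$ for a large absolute constant $C_0$. In particular, $\rho\le\min\{\delta_0,M^{-8}\}$. Each cost is truncated to accuracy $\rho^8$, which gives $\hat y$ with $\|\hat y-y\|\le2\rho^8\sqrt n$.

The scales are $\delta=\delta_0,\delta_0/2,\dots,\rho^4$. A *$\delta$-cell* is the image under $\theta\mapsto\theta^2$ of a closed cube of the $\delta$-grid on $[0,1]^n$. Let $\mathcal G_\delta$ be the set of cell corners that lie in $\Omega_{1/2}$. A point $c\in\mathcal G_\delta$ *passes* if
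$$\|F(c)-\hat y\|\le\beta\delta\sqrt n,\qquad\min_{|z_\alpha|\le\delta(2\sqrt{c_\alpha}+\delta)}\|F(c)+F'(c)z-\hat y\|\le\beta\delta^2\sqrt n.\tag{5}$$
This is decidable in polynomial time by convex quadratic programming. If (5) holds for $y$ with halved right sides, then $c$ passes. If $c$ passes, then (5) holds for $y$ with doubled right sides.

Steps 1–3 are run for every pattern. When $n=0$, the swarm is the single pure profile and only test (iii) applies.

- **Step 1.** For each $P\in\mathcal P$, list the $\delta_0$-cells containing a point $x$ with $\|P(x)-\hat y\|\le2\sigma\delta_0\sqrt n$. To do so, bisect one coordinate of $\theta$ at a time and discard boxes containing no such point. The initial swarm consists of the passing corners of the listed cells.
- **Step 2.** While $\delta>\rho^4$, replace the swarm by the set of passing $c'\in\mathcal G_{\delta/2}$ with $\|\sqrt{c'}-\sqrt c\|_\infty\le\delta$ for some member $c$. Then halve $\delta$.
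- **Step 3.** Report failure unless every final member $c$ satisfies three conditions: (i) all $c_\alpha\ge\rho$; (ii) all singular values of $F'(c)$ are at least $\rho$; (iii) with the truncated costs, the payoff of each strategy outside the supports differs from that of its player's pivot by at least $\rho$. Accept $c$ if all these strategies are worse than the pivots.
- **Step 4.** Place the accepted profiles in a grid of side $2M\rho^2$ in $\mathbb R^M$. Output each in turn, unless its cube or an adjacent cube already contains an output.

### B. Expected Size of the Swarm

**Theorem III.1.** For every $\eta$, every solution $x$ of (2) and every scale $\delta$, the swarm contains a corner of a $\delta$-cell containing $x$.

*Proof.* Fix nested cells containing $x$. By (4), the first is listed in Step 1.

At scale $\delta$, round the coordinates of $x$ independently and without bias to a corner $c$ of its cell. If $l\delta\le\sqrt{x_\alpha}\le(l+1)\delta$, the variance is
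$$(x_\alpha-l^2\delta^2)\big((l+1)^2\delta^2-x_\alpha\big).$$
It is at most $\delta^2x_\alpha$ if $l=0$, and at most $(\delta^2/4)\cdot2\sqrt{x_\alpha}\cdot3\sqrt{x_\alpha}$ otherwise. Moreover, $|x_\alpha-c_\alpha|\le\delta(2\sqrt{c_\alpha}+\delta)\le3\delta$, so $c\in\Omega_{1/2}$.

By Remark II.1, applied with degrees $0$ and $1$,
$$\mathbb E\|F(c)-y\|^2\le64mn\delta^2,\qquad\mathbb E\|F(c)+F'(c)(x-c)-y\|^2\le\beta^2n\delta^4/16.$$
Each norm exceeds half its threshold in (5) with probability at most $1/4$. Thus some corner passes at every scale. Once the swarm contains a corner of a cell, Step 2 examines all corners of its subcells. Induction completes the proof. ∎

**Theorem III.2.** The expected number of cells listed in Step 1 is $\kappa^{O(M)}$. At every scale, the expected number of passing points is $\kappa^{O(M)}$, uniformly in $\delta$.

*Proof.* *Listed cells.* Fix $P$, and consider the $n$-dimensional variety $\{(\theta,P(\theta^2)/\sigma)\}\subset\mathbb R^{2n}$. Only its part with $\theta\in[0,1]^n$ and $\|P/\sigma\|\le2\sqrt n$ matters. By (1), that part is covered by $15^n$ unit lattice cubes.

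In each unit cube, apply Lemma II.1(b) to the $2n(1/\delta_0+1)$ grid hyperplanes. A sign condition lies in at most $4^n$ closed cubes of side $\delta_0$. Hence the relevant part meets at most $(Cd)^{2n}\delta_0^{-n}$ such cubes. A cube produces a listed cell only if $y/\sigma$ is within $4\delta_0\sqrt n$ of the last $n$ coordinates of its center. This has probability at most $(20\delta_0)^n$. Summing over cubes and over $\mathcal P$ proves the first claim.

*Probability of passing.* For a matrix $Y$ with $n$ rows, put $J(Y)=\det(I+\sigma^{-2}YY^\top)^{1/2}$. Fix $c\in\mathcal G_\delta$. Let $Z$ be its set of zero coordinates, and put $n'=n-|Z|$. Let $V$ be the span of the columns of $F'(c)$ indexed by $Z$, and let $j=\dim V\le|Z|$. Set $Y=F'(c)W_c$ and $G=(I+\sigma^{-2}YY^\top)^{1/2}$.

For $\alpha\notin Z$, the constraint in (5) implies $|z_\alpha|\le3\delta\sqrt{c_\alpha}$. Since $\beta\delta\le\sigma$, passing implies
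$$\|F(c)\|\le3\sigma\sqrt n,\qquad y-F(c)\in V+5\delta\sigma\sqrt n\,G\mathbb B.\tag{6}$$
All eigenvalues of $G$ are at least $1$. By (1), the ellipsoid in (6) therefore projects onto $V^\perp$ with volume at most $5^n(5\delta\sigma)^{n-j}\det G$. Every slice of $[-\sigma,\sigma]^n$ parallel to $V$ has volume at most $5^n\sigma^j$. Thus
$$\Pr[c\text{ passes}]\le C^n\delta^{n'}J(F'(c)W_c).\tag{7}$$
It remains to sum (7) over the points $c$ with a given $Z$ and with $\|F(c)\|\le3\sigma\sqrt n$. The case $n'=0$ is trivial.

*Comparison with a low-degree map.* Let $x_\alpha=c_\alpha+\delta\sqrt{c_\alpha}\,\xi_\alpha/2$, where the $\xi_\alpha$ are independent and uniform on $[-1,1]$. Then $x\in\Omega_{1/4}$ and $c/2\le x\le3c/2$. Regard $\theta=\sqrt x$ as a point of $[0,1]^{n'}$. Its density is at most $(3/\delta)^{n'}$, and $\|\theta-\sqrt c\|_\infty<\delta/2$. In particular, different points $c$ give disjoint ranges of $\theta$.

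Apply Remark II.1 with the roles of $x$ and $c$ exchanged. With probability at least $1/2$,
$$\|F(x)-F(c)\|\le\sigma\sqrt n,\qquad\|(F'(x)-F'(c))W_c\|_F\le\sigma\sqrt n.$$
The corresponding $\theta$ fill a volume of at least $\frac12(\delta/3)^{n'}$. For each of them, (4) supplies $P\in\mathcal P$ with
$$\|P(x)\|\le5\sigma\sqrt n,\qquad\|(P'(x)-F'(c))W_c\|_F\le2\sigma\sqrt n.$$
We have $(Y+E)(Y+E)^\top\preceq2YY^\top+2EE^\top$, and $\det(I+A+B)\le\det(I+A)e^{\operatorname{tr}B}$ for $A,B\succeq0$. Hence
$$J(Y+E)\le2^{n/2}J(Y)\exp\big(\|E\|_F^2/(2\sigma^2)\big).$$
As $W_c^2\preceq4W_x^2$, this gives $J(F'(c)W_c)\le C^nJ(2P'(x)W_x)$. Integrating over these $\theta$ and summing over $c$ yields
$$\sum_c\delta^{n'}J(F'(c)W_c)\le C^n\sum_{P\in\mathcal P}\int_{\{\theta\in[0,1]^{n'}:\ \|P(x)\|\le5\sigma\sqrt n\}}J(2P'(x)W_x)\,d\theta,\tag{8}$$
where $x=\theta^2$ is extended by zeros on $Z$.

*The area bound.* The integrand in (8) is the area element of $\theta\mapsto(\theta,P(x)/\sigma)$. By the Cauchy–Binet formula, it is at most the sum of the absolute Jacobians of the at most $4^n$ coordinate projections to $\mathbb R^{n'}$. Each projected map takes values in $6\sqrt n\,\mathbb B$. By Bézout's inequality, each value has at most $(2d)^{n'}$ regular preimages. The area formula and (1) bound each integral by $(Cd)^n$. Summing over $\mathcal P$ and the $2^n$ sets $Z$ proves the second claim. ∎

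### C. Convergence Analysis

**Theorem III.3.** Let $N,m,k\ge2$ and $p\ge1$. For every game $\Gamma$, with independent uniform costs in $[0,m^{-k}]$, the ASA runs in expected time
$$\min\{N,k\}^{O(Nm)}\operatorname{poly}(\tau,k,p)$$
and reports failure with probability at most $2^{-p}$. Whenever it does not report failure, its outputs correspond one-to-one to the NEs of $\Gamma_\eta$. Each output is within $2^{-p}$ of its NE in the maximum norm.

*Proof.* *Correctness.* Let $\delta=\rho^4$. A final member $c$ satisfies $\|F(c)-y\|\le M^6\delta$. On mixed profiles, the first and second partial derivatives of payoff differences are bounded by $4$. Hence $F'$ is $4M^2$-Lipschitz there.

By (i), the ball of radius $\rho/(8M^2)$ around $c$ consists of mixed profiles with exactly the given supports. By (ii), the map $x\mapsto x-F'(c)^{-1}(F(x)-y)$ is $\frac12$-Lipschitz on this ball, and it moves $c$ by at most $M^6\rho^3\le\rho^2/2$. Thus the ball contains exactly one solution $x(c)$ of $F(x)=y$, and $\|x(c)-c\|\le\rho^2$. By (iii), $x(c)$ is an NE exactly when $c$ is accepted. By Theorem III.1, every NE arises in this way.

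Including the pivot coordinates, the error is at most $M\rho^2\le2^{-p}$. Two NEs with different supports differ by at least $\rho/2$ in some coordinate. Two NEs with the same supports differ by at least $\rho/(16M^3)$ in some coordinate, by uniqueness in the ball. Both gaps exceed $6M\rho^2$, so Step 4 outputs exactly one profile per NE.

*Failure.* The full final grid has at most $(2/\delta)^n$ points. Each passes with probability at most $\pi_0=(2M^6\delta/\sigma)^n$. The three tests are bounded as follows.

- Test (i) fails for at most a $2M\sqrt\rho$ fraction of the full grid.
- If (ii) fails, take a unit vector $v$ with $\|v^\top F'(c)\|<\rho$. Passing then forces $|v^\top(y-F(c))|\le M^6\rho\delta$, so it has probability at most $\rho\pi_0$.
- Passing depends only on the costs inside the supports. Given these, (iii) fails with probability at most $4M\rho/\sigma$.

Summing over points and patterns gives $(M/\sigma)^{O(M)}\sqrt\rho$, which is at most $2^{-p}$ when $C_0$ is large.

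*Time.* For each $P$, Step 1 examines one initial box and at most $2n\log_2(1/\delta_0)$ boxes per listed cell. With squared slack variables and a sum of squares, each examination asks for a real zero of one polynomial of degree $O(d)$ in $2n+1$ variables. Lemma II.1(a) applies.

Step 2 has $O(\log(1/\rho))$ rounds and examines at most $5^n$ points per member. If sets are stored in tries, Steps 2–4 cost $2^{O(M)}\operatorname{poly}(\tau,k,p)$ per member. Theorem III.2 now gives the bound. ∎

**Corollary III.1.** The expected number of NEs of $\Gamma_\eta$ is $\kappa^{O(Nm)}$. An $m^{-k}$-NE of any game $\Gamma$ can be found by a Las Vegas algorithm in expected time $\kappa^{O(Nm)}\operatorname{poly}(\tau,k)$.

*Proof.* Almost surely, failure occurs for only finitely many $p$. Without failure, the number of NEs is at most the total size of the final swarms. Theorem III.2 and Fatou's lemma give the first claim. For the second, draw costs in $[0,m^{-k-1}]$ and take the least $p$ with $2^{-p}\le m^{-k}/(4M)$. Redraw after a failure, and otherwise return any output. ∎

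**Remark III.1.** For fixed $m$, the factor $\kappa^{O(Nm)}$ is at most $L^{O(\log\log(1/\sigma))}$. Increasing $p$ after each failure makes the ASA succeed with probability one on the same $\Gamma_\eta$. It then locates all global minimizers of the squared-regret function used in [1]. The theorem concerns strategy costs, and makes no claim about independent noise in every payoff entry.

## IV. Matching Lower Bounds

A *$\Lambda$-system*, for an integer $\Lambda\ge2$, has variables $z_1,\dots,z_r\in[0,1]$ and gates $z_v\leftarrow\Psi_v(z)$. Each $\Psi_v$ is a sum of at most $\Lambda$ terms. Each term depends on at most five variables, is bounded by $\Lambda$, and is $\Lambda$-Lipschitz in the maximum norm. A gate holds *with error $\gamma$* if $|z_v-[\Psi_v(z)]|\le\gamma$. A *solution* satisfies all gates with error $1/\Lambda$. All terms used below are explicit and can be approximated efficiently.

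Put $D=2^8\Lambda^6$ and $\gamma=2^{-C_1D}$ for a large absolute constant $C_1$. The first lemma lets $D$ auxiliary variables supply the first $D$ powers of $D$ variables at once.

**Lemma IV.1.** A $\Lambda$-system extends to a system with gates $\Phi$ on six classes of at most $2r+D$ variables each, with the following properties.

(a) Each $\Phi_v$ is multilinear, of degree at most $5D$, with absolute coefficient sum $2^{O(D)}$. Each class is split into groups of size at most $2D$, and a monomial meets at most one group per class.

(b) If the gates of the added variables hold with error $\gamma$, then $|\Phi_v-\Psi_v|\le1/(4\Lambda)$ for every original $v$.

*Proof.* Replace each term by its Bernstein polynomial of degree $D$ in each variable, rounding the sampled values to multiples of $1/D$. The error in each gate is at most $2\Lambda^2/\sqrt D=1/(8\Lambda)$, and the coefficient sum is $2^{O(D)}$.

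The originals form one class of singleton groups. Each other class contains a copy $\tilde z_v\leftarrow z_v$ of every original, split into $\lceil r/D\rceil$ groups of size at most $D$. Add variables $h_1,\dots,h_D$ to each such group. In an indeterminate $w$, write
$$E(w)=\prod_{v\text{ in the group}}(1-w\tilde z_v),\qquad H(w)=1+\sum_{j=1}^D4^{D+1}\big(h_j-\tfrac12\big)w^j,$$
and $EH=1+\sum_{j\ge1}e_jw^j$. Use the gates $h_j\leftarrow h_j-4^{-D-1}e_j$.

The coefficients $b_0,\dots,b_D$ of $1/E$ lie in $[0,4^D]$. The value of gate $j$ equals
$$\tfrac12+4^{-D-1}\Big(b_j+\sum_{0<i<j}e_ib_{j-i}\Big).$$
By induction on $j$, this value lies in $[0,1]$, and hence $|e_j|\le4^{D+1}\gamma$.

For $l\le D$, the coefficient of $w^l$ in the polynomial $HE/(1-w\tilde z_v)$ is multilinear in the group's variables. It equals $\tilde z_v^{\,l}+\sum_{j=1}^le_j\tilde z_v^{\,l-j}$, so it is within $2^{O(D)}\gamma$ of $z_v^l$. In each Bernstein polynomial, replace the powers of the $t$-th argument by these expressions from the $t$-th copy class. Both claims follow when $C_1$ is large. ∎

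**Lemma IV.2.** There is an absolute constant $C_2$ with the following property. If $\kappa\ge C_2\Lambda^6$ and $r\le M/200$, a $\Lambda$-system can be converted in time $2^{O(M)}$ into a game $\Gamma$ with $\tau=O(M)$, every $2\sigma$-NE of which yields a solution.

*Proof.* Give each class of Lemma IV.1 its own $\lfloor N/12\rfloor\ge2D$ players, called owners, and give each owner a partner. Owners and partners have $\mu=\lfloor m/2\rfloor$ slots and strategies $(s,\iota)$, where $s$ is a slot and $\iota\in\{0,1\}$. A spare strategy duplicates another one, and spare players are dummies.

Deal the variables of each class cyclically to its owners, group after group. There are enough slots, and unused slots get the gate $0$. The variables of any monomial now have distinct owners.

Let an owner play $x$ and its partner play $x'$, and let slot $s$ hold variable $v$. Put $a_s=\mu(x_{s,0}+x_{s,1})$, define $a'_s$ likewise, and put $z_v=\mu x_{s,1}$. The payoffs for $(s,\iota)$ are
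$$\text{owner: }Ba'_s+\iota\big(\mu x'_{s,1}-\tfrac12\big),\qquad\text{partner: }-Ba_s+\iota\big(\Phi_v(z)-z_v\big).\tag{9}$$
Here $B=2(A+2)(2A+1)/\gamma$, where $A=m^{O(D)}$ bounds both $\iota$-terms and the Lipschitz constants of the $\Phi_v$ for $0\le z\le\mu$. The payoffs (9) are multi-affine in the other players' strategies, so they define a game. Rescale it into $[0,1]$, which loses a factor $m^{O(D)}$, and round to $O(D\log m)$ bits.

A $2\sigma$-NE is then an $\epsilon$-NE for (9), with $\epsilon\le m^{-CD}$ for any prescribed $C$ once the constants are large enough. Delete the strategies that are more than $\sqrt\epsilon$ below the best, and renormalize. Each player loses mass at most $\sqrt\epsilon$, so each expression in (9) changes by at most $m^{O(D)}\sqrt\epsilon$. We may therefore assume that every used strategy is within $\gamma/2$ of the best.

Put $\zeta=(2A+1)/B$. If $a_s>a_t+\zeta$ for some slot $t$, the partner avoids slot $s$. Since some slot has $a'\ge1$, the owner also avoids $s$, a contradiction. The $a_s$ average to $1$, so all $|a_s-1|\le\zeta$. The owner thus uses every slot, which forces all $|a'_s-1|\le\zeta$.

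If $\Phi_v(z)-z_v>\gamma/2$, the partner avoids $(s,0)$, and so does the owner. Then $z_v\ge1-\zeta$. If the difference is below $-\gamma/2$, the same reasoning gives $z_v=0$. In every case $|z_v-[\Phi_v(z)]|\le\gamma/2+\zeta$. Hence $[z]$ satisfies all gates of $\Phi$ with error $\gamma/2+(A+2)\zeta=\gamma$. Lemma IV.1(b) completes the proof. ∎

**Theorem IV.1.** For all $N,m,k\ge2$, there is a game $\Gamma$ with $\tau=O(M)$ such that $\Gamma_\eta$ has at least $\kappa^{\Omega(Nm)}$ NEs for every $\eta\in[0,\sigma]^M$.

*Proof.* For bounded $\kappa$, use the example of Section V. Otherwise, take $r=\lfloor M/200\rfloor$ and $\Lambda=8q$, where $q=\kappa^{\Omega(1)}$ is the largest integer allowed by Lemma IV.2. Let $\psi$ equal $a/q$ within distance $1/(4q)$ of $a/q$, for $a=0,\dots,q$, and be linear in between. Apply the lemma to the gates $z_v\leftarrow\psi(z_v)$.

Fix $\eta$ and a vector $a\in\{0,\dots,q\}^r$. For each original $v$, let $\tilde\Phi_v$ be $\Phi_v$ truncated to $[a_v/q-1/\Lambda,\ a_v/q+1/\Lambda]$. Add the rescaled correction $\iota(\tilde\Phi_v-\Phi_v)$ to the corresponding partner payoffs in $\Gamma_\eta$. The payoff vectors remain continuous, so Kakutani's theorem gives a profile of mutual best responses.

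The equilibrium analysis in Lemma IV.2 used only the size and Lipschitz bounds on $\Phi$, and truncation preserves these. It thus gives a point with $|z_v-a_v/q|\le1/\Lambda+\gamma\le1/(4q)$, at which the added gates hold with error $\gamma$. By Lemma IV.1(b), $|\Phi_v-a_v/q|\le1/(4\Lambda)$ there. At the profile itself, before deletion and clipping, this error is at most $1/(2\Lambda)$. The corrections therefore vanish, and the profile is an NE of $\Gamma_\eta$. The $(q+1)^r$ vectors $a$ give distinct NEs. ∎

In *End-of-Line*, Boolean circuits $\mathrm{succ}$ and $\mathrm{pred}$ act on $\{0,\dots,U-1\}$, where $U=2^\ell$. There is an edge $u\to v$ if $u\ne v$, $\mathrm{succ}(u)=v$ and $\mathrm{pred}(v)=u$. Vertex $0$ has an outgoing edge and no incoming edge. An *answer* is another vertex whose in-degree and out-degree differ. The size $g$ is the number of inputs and fan-in-two gates.

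**Lemma IV.3.** For every sufficiently large integer $b$, an instance of size $g$ can be converted into a $2^{O(b)}$-system with $O(g/b+1)$ variables, every solution of which yields an answer.

*Proof.* *A planar field.* Divide $[0,U]^2\subset\mathbb C$ into unit squares. For each edge $u\to v$, send unit flow from square $(u,u)$ horizontally to $(v,u)$, and then vertically to $(v,v)$. The flow across any side lies in $\{-1,0,1\}$. It is determined by $O(1)$ circuit calls and comparisons.

Put $\omega=e^{5\pi\mathrm i/4}$. On a side of a square, traversed counterclockwise by $t\in[0,1]$, set $\phi=\omega e^{2\pi\mathrm ift}$, where $f$ is the inflow across that side. Adjacent squares give the same values. On the two outer sides of square $(0,0)$, use instead $\phi=\omega e^{\pi\mathrm it}$ with $t\in[0,2]$.

The winding number of $\phi$ around a square is zero, unless the square is $(u,u)$ for an answer $u$. For each of the finitely many boundary patterns, fix a Lipschitz extension with $|\phi|\le1$, and with $|\phi|=1$ if the winding number is zero. On the boundary of $[0,U]^2$, the vector $\phi$ makes an angle of at least $\pi/4$ with the outward normal cone.

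Let $\Pi$ be the projection onto $[0,U]^2$, and let $\operatorname{sat}$ truncate coordinates to $[-1,1]$. The field $G(\xi)=\phi(\Pi\xi)-2\operatorname{sat}(\xi-\Pi\xi)$ has three properties.

- (G1) $|G(\xi)|<1/2$ only in the squares of answers.
- (G2) $G_i\ge1$ if $\xi_i\le-1$, and $G_i\le-1$ if $\xi_i\ge U+1$.
- (G3) For $K\in\mathbb Z^2$, the map $G(K+\cdot)$ on $[-1,1]^2$ belongs to a fixed finite list of Lipschitz maps. Its index is computed by a circuit of size linear in $g$ and the bit length of $K$.

*Position.* Put $q=2^b$, $h=\lceil(\ell+4)/b\rceil$ and $\Lambda=q^C$ with $C$ large. For each axis, take a variable $z$ and complex variables $w_0,\dots,w_h$, each stored in two rescaled real variables. Use the gates
$$w_0\leftarrow e^{2\pi\mathrm i(2z-1)/4},\qquad w_{j+1}\leftarrow(w_j/|w_j|)^q.$$
Here and below, functions of the angle of $w_j$ are multiplied by $\min\{1,2|w_j|\}$ to make them Lipschitz. At a solution this factor is $1$, and the angles $t_j\in\mathbb R/\mathbb Z$ satisfy $t_{j+1}=qt_j+O(1/\Lambda)$.

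Put $t_h^*=t_h$, and let $t_j^*$ be the solution of $qt_j^*=t_{j+1}^*$ nearest to $t_j$. Errors contract backwards, so $t_j^*=t_j+O(1/\Lambda)$ uniformly in $j$. Represent $t_0^*$ by the real number close to $(2z-1)/4$, and define $\xi=q^ht_0^*$. Then $\xi/q^{h-j}\equiv t_j^*$ modulo $1$.

*Digits.* Call an offset $o\in\{0,\frac12\}$ *valid* if $\xi=K+o+\zeta$ with $K\in\mathbb Z$ and $|\zeta|\le1/3$. For a valid offset, put $r_j=((K\bmod q^{h-j})+o)/q^{h-j}$. Then $r_h=o$ and $r_j=(a_j+r_{j+1})/q$, where the $a_j$ are the base-$q$ digits of $K\bmod q^h$. Moreover, $t_j-r_{j+1}/q$ is within $1/(3q)+O(1/\Lambda)$ of $a_j/q$ modulo $1$.

Let $\operatorname{rd}$ be an $O(q)$-Lipschitz function on $\mathbb R/\mathbb Z$ that equals $a/q$ within distance $0.4/q$ of $a/q$, for $0\le a<q$. For each offset, set $\hat r_h=o$ and add the gates
$$\hat a_j\leftarrow\operatorname{rd}(t_j-\hat r_{j+1}/q),\qquad\hat r_j\leftarrow\hat a_j+\hat r_{j+1}/q\qquad(j<h).$$
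If the offset is valid, downward induction gives $|\hat a_j-a_j/q|\le1/\Lambda$ and $|\hat r_j-r_j|\le4/\Lambda$. Since $|K|<q^h/2$, these digits determine $K$.

*Circuit evaluation.* A variable stores a word $a\in\{0,\dots,Q-1\}$ if it is within $1/\Lambda$ of $a/Q$. For $Q\le q^2$, any $[0,1]$-valued table of the word is given exactly by an $O(Q)$-Lipschitz function of that variable.

Split the circuit of (G3), in topological order, into blocks of $b$ gates. A block reads at most $2b$ earlier bits. One variable collects them into a word, using a sum of $2b$ tables. A second variable stores the values of the block's gates, using one table. A final word collects the output index. Build one such copy for each of the four pairs of offsets. The total number of variables is $O(g/b+1)$.

*Feedback.* Take a Lipschitz partition of unity $\chi_0+\chi_{1/2}=1$ on $\mathbb R/\mathbb Z$, with $\chi_o$ supported within distance $1/3$ of $o$. For $i=1,2$, use the gate
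$$z_i\leftarrow z_i+\sum_{o_1,o_2}\chi_{o_1}(t_h^{(1)})\,\chi_{o_2}(t_h^{(2)})\,G_i^{o}(o+\zeta).$$
Here $G^o$ is the listed map selected by the index word for $o=(o_1,o_2)$, and $\zeta$ is read from the two angles $t_h$. Each summand depends on five variables and vanishes unless both offsets are valid. At a solution, the sum therefore equals $G_i(\xi)$.

If $G_i(\xi)>1/\Lambda$, then $z_i\ge1-1/\Lambda$. This gives $\xi_i\ge q^h/5\ge U+1$, contradicting (G2). The case $G_i(\xi)<-1/\Lambda$ is symmetric. By (G1), $\xi$ lies in the square of an answer. That answer is found by checking the integers next to the stored values of $K$. ∎

**Theorem IV.2.** There are absolute constants $c,\kappa_0>0$ with the following property. If $\kappa\ge\kappa_0$, every End-of-Line instance of size at most $cNm\log_2\kappa$ reduces in time $2^{O(M)}$ to finding a $2\sigma$-NE of a game with $\tau=O(M)$.

Suppose also that, for some $a>0$, no bounded-error randomized algorithm solves End-of-Line in time $O(2^{ag})$. Then there are $c',\kappa_1>0$ such that, for fixed $m$ and either fixed $k\ge\kappa_1$ or $k=N$, neither of the following can be done for all such games in expected time $O(\kappa^{c'Nm})$:

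- finding a $2\sigma$-NE of $\Gamma$;
- finding, with probability at least $1/2$, a profile within $\sigma/(2M)$ of one NE of the random game $\Gamma_\eta$.

*Proof.* Combine Lemmas IV.2 and IV.3, with $b$ a small constant multiple of $\log_2\kappa$. This proves the reduction.

A profile within $\sigma/(2M)$ of an NE of $\Gamma_\eta$ is a $2\sigma$-NE of $\Gamma$, so either task yields an answer that can be checked. Given a large instance, choose the least $N$ with $cM\log_2\kappa\ge g$. Then $M\log_2\kappa\le2g/c$, and the total expected time is $2^{O(g/\log\kappa_1)}+O(2^{2c'g/c})$. For large $\kappa_1$ and small $c'$, truncating and repeating the runs contradicts the hypothesis. ∎

**Remark IV.1.** This hypothesis is stronger than the exponential time hypothesis for PPAD in [22], which allows polylogarithmic losses in the exponent. Theorems III.3 and IV.1, and the reduction itself, use no hypothesis.

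## V. Example

Consider two players who each receive $1$ if they choose the same strategy and $0$ otherwise. For a nonempty set $A$ of strategies, let
$$x^2_j=\eta^1_j+\frac{1-\sum_{l\in A}\eta^1_l}{|A|}\qquad(j\in A),$$
and define $x^1$ symmetrically. Since $m\sigma<1$, all strategies in $A$ earn a player the same positive payoff, while the others earn at most zero. Thus $\Gamma_\eta$ has at least $2^m-1$ NEs for every $\eta$.

Taking $\lfloor N/2\rfloor$ independent pairs gives at least $2^{Nm/6}$ NEs. This supplies the bounded-$\kappa$ case of Theorem IV.1. It also shows that exponential dependence on $m$ is unavoidable when all equilibria are listed.

## VI. Conclusion

With independent uniform strategy costs in $[0,m^{-k}]$, listing all exact NEs of a normal-form game takes expected time $\min\{N,k\}^{\Theta(Nm)}$ for the worst base game, up to polynomial factors in the bit lengths. For a fixed number of strategies and a fixed noise level, the global and exact computation sought in [1] is therefore possible in expected polynomial time. The constants in the exponent are large, and no practical speed is claimed. Determining the sharp constant is left for future work.
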